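\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,natbib}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{hyp}{Assumption}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\renewcommand{\P}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\id}{\mathrm{id}}
\newcommand{\one}{\mathbf 1}
\title{Sharp Limits on Identification and Estimation in the Fixed Effects Generalized Logit Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\cite{DDM} obtain a moment restriction and root-$n$ estimators for fixed effects binary choice models with $T\geq3$ periods, when the odds of the errors are a sum of $T-1$ exponentials. We show that the root-$n$ rate cannot hold uniformly. With bounded, continuous regressors that overlap across periods and have a known density, the minimax rate for relative effects is $(n\log^{T-2}n)^{-1/3}$. It is $n^{-(s+1)/(2s+3)}$ if the density of the fixed effect has $s\geq1$ bounded derivatives in the regressors. The lower bounds hold even if the error distribution is known, the slope is point identified and the efficiency bound is uniformly bounded. They cover all exponents outside finitely many hyperplanes, with all weights if $T$ is odd and an open set of weights otherwise. The rates are attained without using the error distribution. For continuous regressors, we also reduce the bound on the size of the identified set from $T!-1$ to $T-1$, which is sharp. Finally, for the same exponents and regressors as in the lower bounds, we extend the semiparametric efficiency of GMM from $T=3$ to every $T$.
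\end{abstract}

\section{Introduction}

We study how much can be learned about $\beta_0\in\R^K$ from $n$ independent copies of $(Y_t,X_t)_{t=1,\dots,T}$, where
\begin{equation}\label{eq:model}
Y_t=\one\{X_t'\beta_0+\gamma-\varepsilon_t\geq0\}.
\end{equation}
The shocks $\varepsilon_t$ are i.i.d.\ with cdf $F$, and the fixed effect $\gamma$ may depend on the regressors. There are two classical benchmarks. If $F$ is logistic, conditional maximum likelihood converges at the rate $n^{-1/2}$ \citep{Rasch}. If $F$ is unspecified, the maximum score method of \cite{Manski} recovers the relative effects $\beta_{0j}/\beta_{0k}$, but estimators of this type converge at the rate $n^{-1/3}$ \citep{KP}. With two periods, \cite{Ch10} proves that regular root-$n$ estimation is confined to the logit.

\medskip
\cite{DDM}, hereafter DDM, discovered that longer panels behave differently. Suppose that
\begin{equation}\label{eq:odds}
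G(y):=\frac{F(y)}{1-F(y)}=\sum_{j=1}^{\tau}w_je^{\lambda_jy},\qquad w_j>0,\quad 1=\lambda_1<\dots<\lambda_\tau .
\end{equation}
Then $T=\tau+1$ periods yield a conditional moment restriction free of $\gamma$. With continuous regressors that overlap across periods, this restriction has at most $T!-1$ solutions. All are proportional to $\beta_0$, so relative effects are identified whatever the distribution of $\gamma$. If the solution is unique and a rank condition holds, GMM is root-$n$ consistent. DDM show that it is efficient when $T=3$ and $\lambda_2\neq2$, and leave the case $T>3$ open. We ask how far these results can be improved, keeping $T=\tau+1\geq3$ throughout.

\medskip
Our main finding is that, in terms of worst-case rates, this model is no better than one where $F$ is smooth and unknown. Take bounded, continuous, overlapping regressors and bounded fixed effects. Then no estimator of relative effects converges uniformly faster than $(n\log^{T-2}n)^{-1/3}$. If the conditional density of $\gamma$ has $s\geq1$ bounded derivatives in the regressors, the limit is $n^{-(s+1)/(2s+3)}$. These bounds hold even if $F$ is known, and even if we keep only data generating processes (DGPs) at which $\beta_0$ is point identified and the asymptotic variance of optimal GMM is below a fixed constant. Given the density of the regressors, both rates are reached by estimators that do not use $F$.

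\medskip
When $T=3$, the lower bounds apply to every $F$ in \eqref{eq:odds} with $\lambda_2\neq2$, which is the family covered by the efficiency theorem of DDM. For larger $T$, we exclude finitely many hyperplanes of exponents and, if $\tau$ is odd, we require $w_2$ to be large.

\medskip
We also settle two other questions. First, with continuous regressors the moment restriction has at most $T-1$ solutions. This bound is attained for every $\lambda$. For suitable $F$, the $T-1$ solutions can even be observationally equivalent, so no other restriction could separate them. Second, outside the same hyperplanes, and if $\gamma$ has infinite support, optimal GMM is semiparametrically efficient for every $T$. It can be inefficient for other exponents, such as $\lambda_j=j$.

\medskip
The moment restriction of DDM is an instance of functional differencing \citep{Bonhomme}. The negative results of \cite{Ch10} and \cite{Zhu} concern two periods. They rest on intersecting convex hulls of choice probabilities, an idea that we borrow. The new difficulty is that the hulls here lie in hyperplanes, and lose further dimensions when two indices coincide. As in \cite{DGKR} and \cite{DDL}, we describe them through the moments of a reweighted distribution of $\gamma$. The rates for $s\geq1$ are those of smoothed maximum score \citep{H92,CMS}. \cite{H93} proves their optimality in a cross-sectional model with an unknown error distribution, whereas our alternatives must keep $F$ fixed and satisfy the moment restriction. That a finite efficiency bound need not deliver a root-$n$ rate was shown, in other models, by \cite{RB}. We know of no earlier minimax lower bound for \eqref{eq:model}--\eqref{eq:odds}, and of no earlier improvement of $T!-1$.

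\medskip
Section~\ref{sec:id} deals with identification, Section~\ref{sec:est} with estimation, and Section~\ref{sec:conc} concludes. Proofs are in the appendix.

\section{Identification}\label{sec:id}

\subsection{The model and moment conditions}

Write $Y=(Y_1,\dots,Y_T)'$, $X=(X_1',\dots,X_T')'$ and $X_t=(X_{1,t},\dots,X_{K,t})'$. We use $|\cdot|$ for cardinality and $\|\cdot\|$ for the Euclidean norm.

\begin{hyp}[Generalized logit]\label{as:model}
Equation \eqref{eq:model} holds with $\beta_0\neq0$. The $\varepsilon_t$ are i.i.d.\ and independent of $(X,\gamma)$. Their cdf is known and satisfies \eqref{eq:odds}, with $T=\tau+1\geq3$.
\end{hyp}

For $x\in\R^{KT}$ and $b\in\R^K$, let $M_t(x;b)$ be $(-1)^{t+1}$ times the determinant of the $\tau\times T$ matrix $(e^{\lambda_jx_r'b})_{j,r}$ without its $t$th column. The vector $M(x;b):=(M_t(x;b))_t$ is orthogonal to the rows of this matrix. Define
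$$m(y,x;b):=\sum_{t=1}^T\one\{y_t=1,\ y_r=0\ \forall r\neq t\}M_t(x;b).$$
Given $(X,\gamma)$, the probability of a single success at date $t$ is proportional to $G(X_t'\beta_0+\gamma)$. Hence $\E[m(Y,X;\beta_0)|X,\gamma]=0$, which is Theorem 2.3 of DDM. The associated identified set is
$$B:=\{b\in\R^K\setminus\{0\}:\ \E[m(Y,X;b)|X]=0\text{ a.s.}\}.$$
Some of our results use one or both of the following conditions.

\begin{hyp}[Regressors]\label{as:X}
$X$ takes its values in a closed ball $\mathcal X$. It has a bounded density $f$, which is bounded away from zero on a neighborhood of the origin.
\end{hyp}

\begin{hyp}[Exponents]\label{as:lambda}
The numbers $\sum_jn_j\lambda_j$, where $n_1,\dots,n_\tau$ are nonnegative integers with $\sum_jn_j\leq\tau$, are distinct.
\end{hyp}

After centering the regressors, any point with $x_1=\dots=x_T$ can play the role of the origin. Assumption~\ref{as:lambda} fails only on finitely many hyperplanes. When $T=3$, it reduces to $\lambda_2\neq2$.

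\subsection{The size of the identified set}

Theorem 2.5 of DDM gives $|B|\leq T!-1$, and $|B|\leq2$ when $T=3$, under a support condition that includes overlap between two periods. The correct order is linear, and overlap is not needed.

\begin{thm}\label{thm:card}
If Assumption~\ref{as:model} holds and the support of $X$ has a nonempty interior, then $|B|\leq T-1$.
\end{thm}

Each $b\in B$ forces the $T$ probabilities of a single success to be orthogonal to $M(X;b)$. We show that any $T$ of these vectors are generically linearly independent.

\medskip
We call $b$ observationally equivalent to $\beta_0$ if, with the same $F$ and some distribution of $\gamma|X$, it generates the same distribution of $(Y,X)$.

\begin{thm}\label{thm:sharp}
Let $T=\tau+1\geq3$.
\begin{enumerate}
\item For every $\lambda$, there exist $w$ and $\epsilon>0$ with the following property. If Assumptions~\ref{as:model}--\ref{as:X} hold and $\max_t|X_t'\beta_0|\leq\epsilon$ a.s., then $|B|=T-1$ for some distribution of $\gamma|X$.
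\item Suppose also that Assumption~\ref{as:lambda} holds and that $\min_j\lambda_{j+1}/\lambda_j$ exceeds a constant depending only on $\tau$. Then $w$, $\epsilon$ and this distribution can be chosen so that all points of $B$ are observationally equivalent to $\beta_0$.
\end{enumerate}
\end{thm}

Thus $T-1$ is also the best general bound for the sharp identified set.

\section{Estimation}\label{sec:est}

\subsection{Efficiency bounds}

Let $R(X):=\E[\nabla_bm(Y,X;\beta_0)|X]$ and $\Omega(X):=\E[m(Y,X;\beta_0)^2|X]$. The information in the moment restriction is $\mathcal I_0:=\E[R(X)R(X)'/\Omega(X)]$. When it is nonsingular and $B=\{\beta_0\}$, its inverse is the asymptotic variance of optimal GMM \citep{Ch87}. Let $\mathcal I^\star$ be the efficient information for $\beta_0$ when $F$ is known and the distribution of $(X,\gamma)$ is unrestricted.

\begin{thm}\label{thm:eff}
Suppose that Assumptions~\ref{as:model}--\ref{as:X} hold.
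\begin{enumerate}
\item If Assumption~\ref{as:lambda} holds and $\gamma|X$ has infinite support a.s., then $\mathcal I^\star=\mathcal I_0$.
\item If $K\geq2$ and two of the numbers $\sum_jn_j\lambda_j$ with $\sum_jn_j\leq2$ coincide, then $\mathcal I^\star\neq\mathcal I_0$ for some uniformly distributed $\gamma$ independent of $X$.
\end{enumerate}
\end{thm}

The question of DDM therefore has a positive answer for almost all exponents, but not for all. For $T=3$ the two parts cover every $\lambda$, and show that the exclusion of $\lambda_2=2$ in their Theorem 3.1 cannot be removed.

\subsection{Minimax rates for relative effects}

Let $K\geq2$, and let $\Theta\subset\{b\in\R^K:b_1>0\}$ be compact with a nonempty interior. The parameter of interest is $\theta(\beta_0)$, where $\theta(b):=(b_2,\dots,b_K)'/b_1$. We hold $F$ and $f$ fixed. For an integer $s\geq0$, let $\mathcal P_s(\Gamma,L)$ be the set of DGPs such that:
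\begin{enumerate}
\item $\beta_0\in\Theta$, and $\gamma|X=x$ has a density $h(\cdot|x)\leq L$ supported in $[-\Gamma,\Gamma]$;
\item if $s\geq1$, the partial derivatives of $x\mapsto h(\gamma|x)$ up to order $s$ are continuous and bounded by $L$ on $\mathcal X$, for every $\gamma$.
\end{enumerate}
One could suspect that slow rates only reflect DGPs at which GMM is not meant to work. To rule this out, we define the subclass
$$\mathcal P_s^{\rm reg}(\Gamma,L):=\left\{P\in\mathcal P_s(\Gamma,L):\ B=\{\beta_0\}\text{ and }\mathcal I_0\geq L^{-1}\mathrm{Id}\right\}.$$
Both classes increase with $\Gamma$ and $L$. Finally, let
$$r_n:=\begin{cases}(n\log^{T-2}n)^{-1/3}&\text{if }s=0,\\ n^{-(s+1)/(2s+3)}&\text{if }s\geq1.\end{cases}$$

\begin{thm}\label{thm:lower}
Suppose that Assumptions~\ref{as:model}--\ref{as:lambda} hold. If $\tau$ is odd, suppose also that $w_2/\max_{j\neq2}w_j$ exceeds a constant depending only on $(\lambda,\mathcal X,\Theta)$. Then for every $s\geq0$, there exist $\Gamma,L,c>0$ such that
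$$\liminf_{n\to\infty}\ \inf_{\widehat\theta}\ \sup_{P\in\mathcal P_s^{\rm reg}(\Gamma,L)}P\left(\|\widehat\theta-\theta(\beta_0)\|\geq cr_n\right)\geq\frac14,$$
where the infimum is over all estimators. Moreover, no estimator of $\beta_0$ is uniformly consistent on $\mathcal P_s^{\rm reg}(\Gamma,L)$.
\end{thm}

If $w$ is unknown, the supremum also runs over $w$, and the lower bound then holds whatever the parity of $\tau$. The next result shows that $r_n$ is the exact rate. There, the shocks remain i.i.d.\ and independent of $(X,\gamma)$, but \eqref{eq:odds} is not imposed.

\begin{thm}\label{thm:upper}
Suppose that $T\geq3$ and Assumption~\ref{as:X} holds. For every $s\geq0$, there is an estimator $\widehat\theta$, built from the data and $(f,\Theta,s)$ only, such that for all $\Gamma,L$ and every $C^\infty$ cdf $F$ with a positive density,
$$\lim_{A\to\infty}\ \limsup_{n\to\infty}\ \sup_{P\in\mathcal P_s(\Gamma,L)}P\left(\|\widehat\theta-\theta(\beta_0)\|\geq Ar_n\right)=0.$$
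\end{thm}

Theorem~\ref{thm:lower} comes from an interaction between scale and direction. For some distributions of $\gamma|X$, the slopes $\beta$ and $(1+\rho)\beta$ are observationally equivalent. This looks harmless for relative effects. But now tilt the second slope by a small amount $\eta$. At most values of $x$, the two distributions of $\gamma|X=x$ can be adjusted so as to absorb the tilt exactly. The adjustment is infeasible only where some indices $x_t'\beta$ are nearly tied, which is the region used by maximum score. This region has probability of order $\eta\log^{T-2}(1/\eta)$ if $s=0$ and $\eta^{1/(s+1)}$ otherwise, and choice probabilities differ on it by $O(\eta)$. Since $\rho$ stays fixed, each slope remains a well-behaved root of its own moment restriction.

\medskip
The result concerns worst cases, and it does not contradict root-$n$ asymptotics at a fixed DGP. It does imply that confidence sets for relative effects whose diameter is uniformly of order $n^{-1/2}$ cannot have uniform 95\% coverage on $\mathcal P_s^{\rm reg}(\Gamma,L)$. In particular, a small GMM variance does not by itself guarantee reliable inference.

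\section{Conclusion}\label{sec:conc}

With $T=\tau+1$ periods and continuous regressors, the generalized logit leaves at most $T-1$ candidate slopes, and sometimes exactly that many. For generic exponents, its moment restriction carries all the local information. Yet under the conditions of Theorem~\ref{thm:lower}, knowing $F$ does not improve the minimax rate for relative effects. We have not determined this rate when Assumption~\ref{as:lambda} fails, when $T>\tau+1$, or for the remaining weights when $\tau$ is odd. The largest possible size of $B$ with discrete regressors is also open.

\appendix
\section{Proofs of the results}

We use the following classical fact \citep[Part V, Problem 75]{PS}.

\begin{lem}\label{lem:zeros}
Let $\zeta_1,\dots,\zeta_k$ be distinct reals and $P_1,\dots,P_k$ be nonzero real polynomials. Then $\sum_iP_i(y)e^{\zeta_iy}$ has at most $\sum_i(\deg P_i+1)-1$ real zeros, counted with multiplicity.
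\end{lem}

In particular, if the indices $u_t=x_t'b$ are distinct, then every $M_t(x;b)$ is nonzero and the $\tau$ vectors $(e^{\lambda_ju_t})_t$ span $M(x;b)^\perp$. Below, $\sigma_k$ is the $k$th elementary symmetric polynomial, $V_k(y):=\prod_{1\leq i<j\leq k}(y_j-y_i)$ and $\omega_t(u):=\prod_{r\neq t}(u_t-u_r)$. Smooth means $C^\infty$, and the constant $C$ may change from line to line.

\subsection{Theorem \ref{thm:card}}

Let $b^0,\dots,b^\tau$ be distinct and nonzero. We claim that
\begin{equation}\label{eq:indep}
D(x):=\det\left(M(x;b^0),\dots,M(x;b^\tau)\right)\neq0\quad\text{on a dense open set of }x.
\end{equation}
As $D$ is analytic, it is enough to find one point where it is nonzero. Choose $\zeta\in\R^K$ such that the $c_i:=\zeta'b^i$ are distinct and nonzero, and relabel so that $c_0<\dots<c_\tau$. Take $x_t=tA\zeta$ with $A>0$. The nonzero polynomial $\sum_tM_t(x;b^i)y^{t-1}$ vanishes at the $\tau$ distinct points $e^{Ac_i\lambda_j}$. So, up to a nonzero factor, $D(x)$ is the determinant of
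$$\left(\sigma_k(e^{Ac_i\lambda_1},\dots,e^{Ac_i\lambda_\tau})\right)_{i,k=0,\dots,\tau}.$$
Let $E_k(c)$ be the sum of the $k$ largest numbers among $c\lambda_1,\dots,c\lambda_\tau$. As $A\to\infty$, entry $(i,k)$ equals $e^{AE_k(c_i)}(1+o(1))$. The difference $E_k(c)-E_{k-1}(c)$ is the $k$th largest of the $c\lambda_j$, so it is strictly increasing in $c$. Hence exchanging an inverted pair in a permutation $\pi$ strictly increases $\sum_iE_{\pi(i)}(c_i)$, and the identity is the unique maximizer. Its term dominates the determinant for large $A$, which proves \eqref{eq:indep}.

If all the $b^i$ were in $B$, the positive vector $(\P(Y_t=1,Y_r=0\ \forall r\neq t|X))_t$ would a.s.\ be orthogonal to every $M(X;b^i)$. Then $D$ would vanish on the support of $X$, contradicting \eqref{eq:indep}.

\subsection{Two lemmas on matching choice probabilities}

Fix $\Gamma>0$. For a bounded function $\mu$ on $[-\Gamma,\Gamma]$ and $k=0,\dots,T$, let
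$$a_j(\mu):=w_j\int e^{\lambda_j\gamma}\mu(\gamma)d\gamma,\qquad \Psi_k\mu(y_1,\dots,y_k):=\int\prod_{i=1}^kG(y_i+\gamma)\mu(\gamma)d\gamma.$$
To a positive $\mu$ and a vector of indices $u\in\R^T$, we associate the density
\begin{equation}\label{eq:h}
h_{u,\mu}(\gamma):=Z^{-1}\mu(\gamma)\prod_t(1+G(u_t+\gamma)),\qquad Z:=\sum_{S\subset\{1,\dots,T\}}\Psi_{|S|}\mu(u_S).
\end{equation}
With indices $u$ and this density for $\gamma$, the set of successes is $S$ with probability $\Psi_{|S|}\mu(u_S)/Z$. We denote this distribution of $Y$ by $p_{u,\mu}$.

We need coordinates for $p_{u,\mu}$ that do not degenerate at ties. Let $\Pi$ be the space of polynomials of degree less than $T$. For a smooth $\psi$, let $[\psi]_u\in\Pi$ be its Hermite interpolant at the nodes $u_1,\dots,u_T$, counted with multiplicity. By Newton's formula, it is smooth in $u$ and in any parameter on which $\psi$ depends smoothly. The map $\psi\mapsto[\psi]_u$ respects products, when $\Pi$ is endowed with multiplication modulo $\prod_t(y-u_t)$. For functions of several variables, we apply it to each variable.

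Let $\mathcal A_k$ be the space of antisymmetric polynomials in $k$ variables with degree less than $T$ in each, so that $\mathcal A_0=\R$ and $\mathcal A_1=\Pi$. The space $\mathcal A:=\bigoplus_{k=0}^T\mathcal A_k$ has dimension $2^T$. For $\varphi\in\Pi$, define
$$\mathcal L(u,\varphi)\mu:=\Big(\big[V_k(y)\,\Psi_k\mu(\varphi(y_1),\dots,\varphi(y_k))\big]_u\Big)_{k=0,\dots,T}\in\mathcal A.$$
If the $u_t$ are distinct, evaluation at the points $u_S$ is a bijection from $\mathcal A$ to $\R^{2^T}$. In that case, for positive $\mu$ and $\widetilde\mu$, and with $\varphi(u):=(\varphi(u_t))_t$,
\begin{equation}\label{eq:equiv}
\mathcal L(u,\id)\mu=\mathcal L(u,\varphi)\widetilde\mu\quad\Longrightarrow\quad p_{u,\mu}=p_{\varphi(u),\widetilde\mu}.
\end{equation}

The range of $\mathcal L(u,\varphi)$ lies in the space $\mathcal V(u,\varphi)$ of those elements of $\mathcal A$ whose component in $\mathcal A_1$ is a combination of $[e^{\lambda_1\varphi}]_u,\dots,[e^{\lambda_\tau\varphi}]_u$. Its dimension is at most $2^T-1$. Let $\mathcal E$ be the set of numbers $\sum_jn_j\lambda_j$ with $\sum_jn_j\leq T$, and let $\mathcal N$ be the span of the functions $e^{\zeta\gamma}$, $\zeta\in\mathcal E$, on $[-\Gamma,\Gamma]$. Their Gram matrix is nonsingular. Thus the moments $(\int e^{\zeta\gamma}\mu(\gamma)d\gamma)_{\zeta\in\mathcal E}$ of $\mu\in\mathcal N$ can be prescribed freely.

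\begin{lem}\label{lem:rank}
Under Assumptions~\ref{as:model} and \ref{as:lambda}, the restriction of $\mathcal L(u,\id)$ to $\mathcal N$ has rank $2^T-1$ for every $u\in\R^T$, with or without ties.
\end{lem}

\noindent\emph{Proof.} Let $H$ be the span of the $e^{\lambda_jy}$. By Lemma~\ref{lem:zeros}, $[H]_u$ is a hyperplane of $\Pi$. We first show that
\begin{equation}\label{eq:unit}
[H]_u=\{P\in\Pi:\ \deg[gP]_u\leq T-2\}\quad\text{for some invertible }g\in\Pi.
\end{equation}
The coefficient of $y^{T-1}$ in $[gP]_u$ is a nondegenerate bilinear form in $(g,P)$, as one sees by taking $g=y^{T-1-\deg P}$. So the equality in \eqref{eq:unit} holds for some $g$. If $g$ is not invertible, then $g(u_t)=0$ for some $t$, and $P=\prod_{r\neq t}(y-u_r)$ satisfies $[gP]_u=0$. Then $P$ interpolates a nonzero element of $H$ with $\tau$ zeros, which contradicts Lemma~\ref{lem:zeros}.

Next, let $k\geq2$ and $\Xi\in\mathcal A_k$. Being antisymmetric, $[\Xi\prod_ig(y_i)]_u$ equals $V_kQ$, where $Q$ is symmetric and has degree at most $T-k\leq T-2$ in each variable. By \eqref{eq:unit}, $[Q\prod_ig^{-1}(y_i)]_u=[\Psi]_u$ for a symmetric $\Psi\in H^{\otimes k}$. Therefore $\Xi=[V_k\Psi]_u$.

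In the symmetrized product basis of $H^{\otimes k}$, the coefficients of $\Psi_k\mu$ are positive multiples of the moments of $\mu$ at the exponents $\sum_jn_j\lambda_j$ with $\sum_jn_j=k$. By Assumption~\ref{as:lambda}, $\Psi_0\mu,\dots,\Psi_\tau\mu$ can thus be chosen freely and separately among symmetric tensors. We can then reach any components in $\mathcal A_0$, $[H]_u$, $\mathcal A_2,\dots,\mathcal A_\tau$. Finally, the moment at $T\lambda_\tau$ affects only the component in the one-dimensional space $\mathcal A_T$. It shifts it by a multiple of $[V_T\prod_ie^{\lambda_\tau y_i}]_u$, which is nonzero because $[e^{\lambda_\tau y}]_u$ is invertible. \hfill$\square$

\medskip
Using the monomial basis of $\Pi$, define the smooth functions
$$d_j(u,\varphi):=\det\left([e^{\lambda_jy}]_u,[e^{\lambda_1\varphi}]_u,\dots,[e^{\lambda_\tau\varphi}]_u\right),\qquad j=1,\dots,\tau.$$
The next lemma shows that a single linear equation suffices to match all $2^T$ probabilities, uniformly in $u$.

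\begin{lem}\label{lem:match}
Suppose that Assumptions~\ref{as:model} and \ref{as:lambda} hold, and let $U\subset\R^T$ be compact. For $(u,\varphi)$ in a neighborhood of $U\times\{\id\}$, there is a linear map $\mu\mapsto\widetilde\mu$, smooth in $(u,\varphi)$, such that $\|\widetilde\mu-\mu\|_\infty\leq C\|\varphi-\id\|\,\|\mu\|_\infty$ and
$$\sum_ja_j(\mu)d_j(u,\varphi)=0\quad\Longrightarrow\quad\mathcal L(u,\id)\mu=\mathcal L(u,\varphi)\widetilde\mu.$$
\end{lem}

\noindent\emph{Proof.} By Lemma~\ref{lem:rank} and continuity, near $U\times\{\id\}$ the restriction of $\mathcal L(u,\varphi)$ to $\mathcal N$ has rank $2^T-1$ and range $\mathcal V(u,\varphi)$. As the rank is constant, its Moore--Penrose inverse $\mathcal L^+(u,\varphi)$ is smooth. Set
$$\widetilde\mu:=\mu+\mathcal L^+(u,\varphi)\big(\mathcal L(u,\id)\mu-\mathcal L(u,\varphi)\mu\big).$$
The bound follows by compactness. The $[e^{\lambda_j\varphi}]_u$ are linearly independent, since $\mathcal V(u,\varphi)$ has dimension $2^T-1$. So $\sum_ja_j(\mu)d_j(u,\varphi)=0$ means that $\mathcal L(u,\id)\mu\in\mathcal V(u,\varphi)$. On this space, $\mathcal L^+(u,\varphi)$ is a right inverse of $\mathcal L(u,\varphi)$. \hfill$\square$

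\medskip
We record three facts on the $d_j$, none of which needs Assumption~\ref{as:lambda}. First, if $Y|X=x$ has distribution $p_{u,\mu}$, where $u_t=x_t'\beta$, then
\begin{equation}\label{eq:mom}
\E[m(Y,X;c\beta)|X=x]=Z^{-1}V_T(u)\sum_ja_j(\mu)d_j(u,c\,\id).
\end{equation}

Second, at $u=0$ the interpolants are Taylor polynomials. So $d_j(0,c\,\id)$ is a positive constant times $V_T(\lambda_j,c\lambda_1,\dots,c\lambda_\tau)$. For $c>0$, there is thus a smooth $N(c)>0$ such that
\begin{equation}\label{eq:Q}
\sum_ja_jd_j(0,c\,\id)=N(c)Q_a(c),\qquad Q_a(c):=\sum_ja_j\prod_{i=1}^\tau(c\lambda_i-\lambda_j).
\end{equation}
The coefficient of $c^k$ in $Q_a$ is $(-1)^{\tau-k}\sigma_k(\lambda)\sum_ja_j\lambda_j^{\tau-k}$. Hence $a\mapsto Q_a$ is injective. It is therefore a bijection from $\R^\tau$ to the polynomials of degree at most $\tau$ that vanish at $1$.

Third, $d_j(u,\id)=0$ and
\begin{equation}\label{eq:sign}
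(-1)^{j-1}\,\partial_cd_j(u,c\,\id)\big|_{c=1}>0\quad\text{for all }u\in\R^T.
\end{equation}
Indeed, the derivative is $\pm\lambda_j$ times the determinant of the interpolants of $e^{\lambda_1y},\dots,e^{\lambda_\tau y}$ and $ye^{\lambda_jy}$. It never vanishes, by Lemma~\ref{lem:zeros}. At $u=0$, it equals $N(1)\lambda_j\prod_{i\neq j}(\lambda_i-\lambda_j)$.

\subsection{Theorem \ref{thm:sharp}}

\subsubsection*{Part 1}

For $a=(1,0,\dots,0)$, the polynomial $Q_a$ has the $\tau$ simple roots $1/\lambda_i$. So there is a nearby $a^*$, with positive entries, such that $Q_{a^*}$ has distinct positive roots $c_1=1,c_2,\dots,c_\tau$. Take $\Gamma=1$ and choose $w$ so that the constant function $1$ satisfies $a_j(1)=a_j^*$ for all $j$. Consider the linear system in $a$
\begin{equation}\label{eq:system}
\sum_ja_jd_j(u,c_i\,\id)=0\quad(i=2,\dots,\tau),\qquad\sum_ja_j=\sum_ja_j^*.
\end{equation}
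At $u=0$, it prescribes the roots and the leading coefficient of $Q_a$, so it is nonsingular. For $u$ near $0$, its solution $a(u)$ is continuous and close to $a^*$. There is then $\mu_u\in\mathcal N$, continuous in $u$ and with values in $[1/2,3/2]$, such that $a_j(\mu_u)=a_j(u)$ for all $j$. Let $\gamma|X=x$ have density $h_{u,\mu_u}$, with $u_t=x_t'\beta_0$. By \eqref{eq:mom}, every $c_i\beta_0$ is in $B$. By Theorem~\ref{thm:card}, $B$ has no other point.

\subsubsection*{Part 2}

Now define $a^*$ by $Q_{a^*}(c)=(c-1)^\tau$, that is, $\sum_ja_j^*\lambda_j^{\tau-k}=\binom{\tau}{k}/\sigma_k(\lambda)$ for $k=0,\dots,\tau$. Combining these equations with the coefficients of $y\prod_{i\neq j}(y-\lambda_i)$ gives
$$a_j^*\lambda_j\prod_{i\neq j}(\lambda_j-\lambda_i)=\sum_{k=0}^{\tau-1}(-1)^k\binom{\tau}{k}\frac{\sigma_k((\lambda_i)_{i\neq j})}{\sigma_k(\lambda)}.$$
As $\min_i\lambda_{i+1}/\lambda_i\to\infty$, the last ratio tends to $\one\{k\leq\tau-j\}$. The right-hand side then tends to $(-1)^{\tau-j}\binom{\tau-1}{\tau-j}$. The product on the left has sign $(-1)^{\tau-j}$, so all the $a_j^*$ are positive once the ratios are large enough.

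Choose $w$ from $a^*$ as in Part 1, and apply Lemma~\ref{lem:match} with $U=[-1,1]^T$. Take distinct $c_1=1,c_2,\dots,c_\tau$ close to $1$. At $u=0$, the solution of \eqref{eq:system} satisfies $Q_a(c)=\prod_i(c-c_i)$, so it is close to $a^*$. The construction of Part 1 therefore applies for $\epsilon$ small. For each $i$, Lemma~\ref{lem:match} with $\varphi=c_i\,\id$ turns $\mu_u$ into some $\widetilde\mu$, which is positive because $c_i$ is close to $1$. The indices are a.s.\ distinct. By \eqref{eq:equiv}, the slope $c_i\beta_0$ and the densities $h_{c_iu,\widetilde\mu}$ generate the same distribution of $(Y,X)$.

\subsection{Theorem \ref{thm:eff}}

We first reduce the problem to a kernel computation, as DDM do for $T=3$. The nuisance scores are the functions $\E[q(X,\gamma)|Y,X]$ with $\E[q]=0$. Among centered functions, their orthogonal complement is $\{r:\E[r(Y,X)|X,\gamma]=0\}$. The matrix $\mathcal I^\star$ is the variance of the projection of the score for $\beta_0$ on this space \citep[Sections 25.4--25.5]{vdV}.

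Let $u_t=x_t'\beta_0$; these indices are a.s.\ distinct. Identify a function $r$ on $\{0,1\}^T$ with the multilinear polynomial $r(g)=\sum_Sr_S\prod_{t\in S}g_t$, where $r_S$ is its value when the set of successes is $S$. Thus $m$ is identified with $M'g$. Let $g(\gamma):=(G(u_t+\gamma))_t$ and $\mathcal K_u:=\{r:\ r(g(\gamma))=0\ \forall\gamma\in\R\}$. If $\gamma|X$ has infinite support, Lemma~\ref{lem:zeros} shows that $\E[r|X,\gamma]=0$ if and only if $r(\cdot,x)\in\mathcal K_u$ for almost all $x$. The projection is then computed at each $x$ separately.

The score for $\beta_0$ is $\sum_tx_t\dot\ell_t$, where $\dot\ell_t$ is the derivative in $u_t$ of the log-probability of $Y$, for a fixed distribution of $\gamma|X=x$. It is bounded because $G'/G\leq\lambda_\tau$. Differentiating the moment restriction shows that its projection on $m$ is $-R(x)m/\Omega(x)$, which has variance $\mathcal I_0$.

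\subsubsection*{Part 1}

Any $r\in\mathcal K_u$ is orthogonal to all the vectors $(\Psi_{|S|}\mu(u_S))_S$. By Lemma~\ref{lem:rank}, they span a space of dimension $2^T-1$. So $\mathcal K_u$ is spanned by $m$, and $\mathcal I^\star=\mathcal I_0$.

\subsubsection*{Part 2}

We start with a dimension count of the kind used for logit models \citep[e.g.,][]{DHW}. The multilinear polynomials of degree at most two form a space of dimension $\binom{\tau+2}{2}+1$. For such an $r$, the function $r(g(\gamma))$ involves at most $\binom{\tau+2}{2}-1$ distinct exponents. Hence $\mathcal K_u$ contains some $r_u$ of degree at most two that is not a multiple of $m$. Pick $u^*$ near $0$, without ties, around which the corresponding linear system has constant rank. Then $r_u$ can be taken continuous near $u^*$.

At $u^*$, there is a $\gamma^*$ such that $\nabla r_{u^*}(g(\gamma^*))$ is not a multiple of $M$. Otherwise the component of $\nabla r_{u^*}$ orthogonal to $M$, which is affine, would vanish on the affine hull $M^\perp$ of the curve $g(\cdot)$. Then $r_{u^*}$ would vanish on $M^\perp$ and equal $M'g$ times an affine function. Since all the $M_t$ are nonzero, multilinearity would force this function to be constant, a contradiction.

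For $r\in\mathcal K_u$, we have
$$\E[r\dot\ell_t|X=x]=\E\left[\frac{G'(u_t+\gamma)\,\partial_tr(g(\gamma))}{\prod_{k}(1+G(u_k+\gamma))}\,\Big|\,X=x\right].$$
Let $\gamma$ be independent of $X$ and uniform on a short interval around $\gamma^*$. For $u$ near $u^*$, the vectors $(\E[r_u\dot\ell_t|X=x])_t$ and $(\E[m\dot\ell_t|X=x])_t$ are then linearly independent. So the projections $\dot\ell_t^\perp$ of the $\dot\ell_t$ on the orthogonal complement of $m$ in $\mathcal K_u$ are not all zero. They depend on $x$ only through $u$. If $\zeta$ is not a multiple of $\beta_0$, then $(X_t'\zeta)_t$ has a density given $u$. Thus $\zeta'(\mathcal I^\star-\mathcal I_0)\zeta=\E[(\sum_tX_t'\zeta\,\dot\ell_t^\perp)^2]>0$.

\subsection{Theorem \ref{thm:lower}}

Fix $\beta$ in the interior of $\Theta$, write $u_t=x_t'\beta$, and let $U$ be a closed cube containing $u$ for all $x\in\mathcal X$. We build two DGPs in the first two steps and bound their distance in the third. The next two steps place them in $\mathcal P_s^{\rm reg}(\Gamma,L)$, and the last applies Le Cam's two-point method.

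\paragraph{First step: a family of exact matches.} For $\rho\in\R$ and $\pi\in\Pi$, let $\varphi_{\rho,\pi}(y):=y+\rho(y+\pi(y))$. Since $d_j(u,\id)=0$, the function
$$J(\gamma;u,\rho,\pi):=\rho^{-1}\sum_jw_je^{\lambda_j\gamma}d_j(u,\varphi_{\rho,\pi})$$
extends smoothly to $\rho=0$. By \eqref{eq:sign}, at $(\rho,\pi)=0$ the coefficient of $e^{\lambda_j\gamma}$ has sign $(-1)^{j-1}$. So there is a compact interval $I_+$, far to the left, on which $J(\cdot;u,0,0)>0$ for all $u\in U$. There is also a compact interval $I_-$ on which it is negative for all $u\in U$. If $\tau$ is even, take $I_-$ far to the right. If $\tau$ is odd, take $I_-=[0,1]$, where the term $j=2$ dominates by the condition on $w_2$.

Choose $\Gamma$ such that $I_\pm\subset[-\Gamma,\Gamma]$. Let $\mu_0:=1+\alpha\one_{I_+}$, with $\alpha>0$ so large that $\int J\mu_0>0$ at $(u,0,0)$ for all $u\in U$. Define
$$\mu(\cdot\,;u,\rho,\pi):=\mu_0-\frac{\int J\mu_0}{\int_{I_-}J}\,\one_{I_-}.$$
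Then $\int J\mu=0$, and so $\sum_ja_j(\mu)d_j(u,\varphi_{\rho,\pi})=0$.

Let $Q^\rho$ be the polynomial $Q_{a(\mu)}$ of \eqref{eq:Q} at $(u,\pi)=0$. It vanishes at $1$ and $1+\rho$, and $Q^0$ has a multiple root at $1$. We may assume that $(Q^0)''(1)\neq0$. If not, add to $\mu_0$ a small multiple of some $\nu\in\mathcal N$ with $Q_{a(\nu)}(c)=(c-1)^2$. This leaves $\int J\mu_0$ unchanged at $(0,0,0)$, and it preserves $\mu_0\geq1/2$ and $\int J\mu_0>0$. By continuity and Rolle's theorem, for small $\rho>0$,
\begin{equation}\label{eq:simple}
1\text{ and }1+\rho\text{ are simple roots of }Q^\rho.
\end{equation}

By compactness, there is $\epsilon_0>0$ such that, for $u\in U$ and $|\rho|,\|\pi\|\leq\epsilon_0$, the function $\mu$ is bounded, at least $1/2$, and smooth in its parameters. Let $\widetilde\mu$ be given by Lemma~\ref{lem:match} with $\varphi=\varphi_{\rho,\pi}$. Fix $\rho>0$, once and for all, so small that \eqref{eq:simple} holds, $\widetilde\mu\geq1/4$, and $(1+\rho)\beta$ is interior to $\Theta$. By \eqref{eq:equiv},
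\begin{equation}\label{eq:match}
p_{u,\mu}=p_{\varphi_{\rho,\pi}(u),\widetilde\mu}\quad\text{for all }u\in U\text{ without ties and all }\|\pi\|\leq\epsilon_0.
\end{equation}

\paragraph{Second step: tilting the slope.} For small $\eta>0$, let
$$b:=(1+\rho)\beta+\rho\eta\,(0,1,0,\dots,0)'\in\Theta.$$
Then $x_t'b=\varphi_{\rho,\pi}(u_t)$ if $\pi(u_t)=\eta x_{2,t}$. The polynomial that solves these equations explodes near ties, so we truncate it. Let $\chi:\R\to[0,1]$ be smooth, equal to $0$ on $[-1,1]$ and to $1$ outside $(-2,2)$. For a constant $A$, set
$$\chi_t:=\prod_{r\neq t}\chi\left(\frac{\omega_t(u)(u_t-u_r)^s}{A\eta}\right),\qquad \pi_x(y):=\sum_tx_{2,t}\,\frac{\eta\chi_t}{\omega_t(u)}\prod_{r\neq t}(y-u_r).$$
Let $\delta_t:=\min_{r\neq t}|u_t-u_r|$. View $\chi_t/\omega_t$ as a function of the gaps $g_r=u_t-u_r$, $r\neq t$. It is smooth and supported in $\{|\omega_t|\delta_t^s\geq A\eta\}$. The arguments of $\chi$ are monomials in the gaps, and $(y\partial_y)^k\chi$ is bounded for every $k$. So applying at most $s$ of the operators $g_r\partial_{g_r}$ gives a function bounded by $C/|\omega_t|$, with $C$ independent of $A$ and $\eta$. Hence the derivatives of order $k\leq s$ of $\eta\chi_t/\omega_t$ are bounded on their support by
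$$\frac{C\eta}{|\omega_t|\delta_t^k}\leq\frac{C\delta_t^{s-k}}{A}.$$
As $\delta_t$ is bounded, we can fix $A$ such that $\pi_x$ and its derivatives in $x$ up to order $s$ have norm at most $\epsilon_0$ on $\mathcal X$, for all $\eta$.

Evaluate $\mu$, $\widetilde\mu$ and $\varphi=\varphi_{\rho,\pi}$ at $\pi=\pi_x$. Let $P_0$ have slope $\beta$ and $h(\cdot|x)=h_{u,\mu}$. Let $P_1$ have slope $b$ and $h(\cdot|x)=h_{\varphi(u),\widetilde\mu}$. By \eqref{eq:h} and the chain rule, both belong to $\mathcal P_s(\Gamma,L)$ for some $L$ independent of $\eta$.

\paragraph{Third step: the distance between $P_0$ and $P_1$.} We have $x_t'b-\varphi(u_t)=\rho\eta x_{2,t}(1-\chi_t)$. By \eqref{eq:match}, for almost all $x$, the two distributions of $Y|X=x$ differ by at most $C\eta$, and they coincide unless $|\omega_t|\delta_t^s<2A\eta$ for some $t$.

For each $t$, the $\tau$ gaps have a bounded density with bounded support. If $s=0$, the set $\{|g_1\cdots g_\tau|<2A\eta\}$ has volume $O(\eta\log^{\tau-1}(1/\eta))$ in a bounded cube, by induction on $\tau$. If $s\geq1$, the set $\{|g_1|^{s+1}|g_2\cdots g_\tau|<2A\eta\}$ has volume $O(\eta^{1/(s+1)})$, as one sees by integrating first in $g_1$. All conditional probabilities of $Y$ are bounded away from zero. So the chi-square divergence between the two distributions of $(Y,X)$ is at most
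\begin{equation}\label{eq:chi}
C\eta^3\log^{T-2}(1/\eta)\quad\text{if }s=0,\qquad C\eta^{(2s+3)/(s+1)}\quad\text{if }s\geq1.
\end{equation}

\paragraph{Fourth step: $\mathcal I_0$ is bounded from below.} As $\Omega$ is bounded, it suffices to bound $\E[R(X)R(X)']$ from below. When $\eta\to0$, we have $b\to(1+\rho)\beta$ and $\pi_x\to0$ for almost all $x$. By dominated convergence, we only need this matrix to be nonsingular at the two limit DGPs, which have $\pi=0$ and slopes $\beta_0=\beta$ and $\beta_0=(1+\rho)\beta$. At these DGPs, $R$ is continuous. So it is enough to find, for each $\zeta\neq0$, points $x$ arbitrarily close to $0$ with $R(x)'\zeta\neq0$.

Suppose first that $\zeta=\beta$. Both limit DGPs generate $p_{u,\mu}$. Thus $R(x)'\beta$ is the derivative of \eqref{eq:mom} at $c=1$ or at $c=1+\rho$. By \eqref{eq:Q} and \eqref{eq:simple}, it is nonzero for small $u$ without ties.

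Now suppose that $\zeta$ is not a multiple of $\beta$. The probability of a single success at $t$ is $\psi(x_t'\beta_0)$, where $\psi$ is a positive combination of the $e^{\lambda_jy}$ that depends on $x$. Differentiating the identities $\sum_tM_t(x;b)e^{\lambda_jx_t'b}=0$ in $b$ gives
$$R(x)'\zeta=-\sum_tM_t(x;\beta_0)\psi'(x_t'\beta_0)\,x_t'\zeta.$$
Take $x$ small with $u_1=u_2$, no other tie, and $x_1'\zeta\neq x_2'\zeta$. Then $M_1=-M_2\neq0$ and $M_t=0$ for $t\geq3$, so $R(x)'\zeta\neq0$.

\paragraph{Fifth step: point identification.} We show that an arbitrarily small change to either DGP gives $B=\{\beta_0\}$, where $\beta_0$ is its slope. Take disjoint open balls $O_1,O_2$ on which $f>0$. By Theorem~\ref{thm:card}, applied conditionally on $X\in O_1$, the set $B_1$ of nonzero $\bar b\neq\beta_0$ that satisfy the moment restriction on $O_1$ is finite.

For each $\bar b\in B_1$, \eqref{eq:indep} provides a point $x_{\bar b}\in O_2$, without ties, where $M(x_{\bar b};\bar b)$ is not a multiple of $M(x_{\bar b};\beta_0)$. By Lemma~\ref{lem:zeros}, $\gamma\mapsto\E[m(Y,X;\bar b)|X=x_{\bar b},\gamma]$ has finitely many zeros. Let $h^*$ be the uniform density on a subinterval of $[-\Gamma,\Gamma]$ that avoids all these zeros. Under $h^*$, the conditional moment at $\bar b$ is nonzero near $x_{\bar b}$.

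Let $\chi^*$ be smooth, with values in $[0,1]$, and positive exactly on $O_2$. Replace $h$ by $(1-\epsilon\chi^*(x))h+\epsilon\chi^*(x)h^*$, with $\epsilon\in(0,1)$. Nothing changes on $O_1$, so $B\subset B_1\cup\{\beta_0\}$. Each $\bar b\in B_1$ belongs to $B$ for at most one $\epsilon$. Indeed, the conditional moment is affine in $\epsilon$, and two such values would force it to vanish a.e.\ on $O_2$ under $h^*$. We can therefore obtain $B=\{\beta_0\}$ with $\epsilon$ so small that \eqref{eq:chi}, the fourth step and the bounds on $h$ remain valid, after doubling the constants. For $L$ large and all small $\eta$, both DGPs are then in $\mathcal P_s^{\rm reg}(\Gamma,L)$.

\paragraph{Sixth step: conclusion.} Take $\eta=c_1r_n$, with $c_1>0$ so small that \eqref{eq:chi} is at most $1/(2n)$ for large $n$. The Kullback--Leibler divergence between the two samples is then at most $1/2$. By Pinsker's inequality, so is their total variation distance. Hence any test between them errs with probability at least $1/4$ under one of them. The two claims follow, since
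$$\|\theta(b)-\theta(\beta)\|=\frac{\rho c_1r_n}{(1+\rho)\beta_1}\qquad\text{and}\qquad\|b-\beta\|\to\rho\|\beta\|>0.$$

\subsection{Theorem \ref{thm:upper}}

Let $\mathcal C$ be a cube containing $\theta(\Theta)$ in its interior. For a candidate $\theta\in\mathcal C$, write
$$z_t:=(x_{2,t},\dots,x_{K,t})',\qquad v_t:=x_{1,t}+z_t'\theta,\qquad\Delta:=\theta(\beta_0)-\theta.$$
Then $x_t'\beta_0=\beta_{01}(v_t+z_t'\Delta)$, and the map $x\mapsto(v,z)$ has unit Jacobian. Choose $\delta>0$ such that $f$ is bounded away from zero on $\{(v,z)\in[-2\delta,2\delta]^{KT}\}$, uniformly in $\theta\in\mathcal C$. We construct a statistic $\xi_\theta(Y,X)\in\R^{K-1}$ and a number $\ell_n\geq c/(nr_n^2)$ such that, for large $n$,
\begin{equation}\label{eq:xi}
c\|\Delta\|-Cr_n\leq\|\E\xi_\theta\|\leq C(\|\Delta\|+r_n),\qquad\|\xi_\theta\|\leq\frac{C}{\ell_n},\qquad\E\|\xi_\theta\|^2\leq\frac{C}{\ell_n}.
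\end{equation}
All bounds in this proof are uniform over $\theta\in\mathcal C$ and $\mathcal P_s(\Gamma,L)$.

\paragraph{First step: \eqref{eq:xi} holds when $s\geq1$.} We use a higher-order kernel, as in \cite{H92}. Let $\kappa$ be bounded and supported in $[-1,1]$, with $\int\kappa=1$ and $\int y^k\kappa(y)dy=0$ for $k=1,\dots,s$. Let $\ell_n:=r_n^{1/(s+1)}=1/(nr_n^2)$ and
$$\xi_\theta:=\frac{(Y_1-Y_2)(z_1-z_2)}{\ell_nf(X)}\,\kappa\left(\frac{v_1-v_2}{\ell_n}\right)\one\left\{\max_{t\geq2}|v_t|\leq\delta,\ \|z\|_\infty\leq\delta\right\}.$$
The last two bounds in \eqref{eq:xi} are immediate. Next, $\E[Y_1-Y_2|X=x]=q(x)\{v_1-v_2+(z_1-z_2)'\Delta\}$, where
$$q(x):=\beta_{01}\int\!\!\int_0^1F'\big(x_2'\beta_0+y(x_1-x_2)'\beta_0+\gamma\big)h(\gamma|x)\,dy\,d\gamma.$$
This function is bounded away from zero and has bounded derivatives up to order $s$. Integrate first in $v_1$ and expand $q$ around $v_1=v_2$. The term in $v_1-v_2$ contributes $O(\ell_n^{s+1})=O(r_n)$. The other term contributes $W\Delta+O(\ell_n\|\Delta\|)$, where $W$ is the integral of $q|_{v_1=v_2}(z_1-z_2)(z_1-z_2)'$ over a fixed cube. The eigenvalues of $W$ are bounded above and away from zero, which proves \eqref{eq:xi}.

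\paragraph{Second step: \eqref{eq:xi} holds when $s=0$.} Write $\eta=r_n$ and let
$$\mathcal R:=\left\{v\in[-\delta,\delta]^T:\ 0<|\omega_1(v)|\leq\eta,\ \ |v_r-v_t|\geq\eta^{1/(2T)}\text{ for }r<t,\ (r,t)\neq(1,2)\right\}.$$
Let $\ell_n$ be its volume and put $\alpha_t:=t/(4T^2)$. For large $n$, $\mathcal R$ contains every $v$ such that
$$|v_1|\leq\delta/2,\qquad v_t-v_1\in[2\eta^{\alpha_{t+1}},\eta^{\alpha_t}]\ \ (t\geq3),\qquad0<|v_2-v_1|\leq\eta\Big/\prod_{t\geq3}(v_t-v_1).$$
Integrating first in $v_2$ gives $\ell_n\geq c\eta\log^{T-2}n=c/(nr_n^2)$. Define
$$\xi_\theta:=\frac{(z_1-z_2)\,\one\{v\in\mathcal R,\ \|z\|_\infty\leq\delta\}}{\ell_nf(X)}\sum_{t=1}^T\frac{\omega_1(v)}{\omega_t(v)}Y_t.$$
On $\mathcal R$, we have $|v_1-v_2|\leq\eta^{1/2+1/T}$, $\omega_1/\omega_2=-1+O(\eta^{1/2})$ and $|\omega_1/\omega_t|\leq\eta^{1/2}$ for $t\geq3$. The last two bounds in \eqref{eq:xi} follow.

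Fix $x$ and let $\psi(y):=\E[F(\beta_{01}y+\gamma)|X=x]$, so that $\E[Y_t|X=x]=\psi(v_t+z_t'\Delta)$. On compact sets, the derivatives of $\psi$ are uniformly bounded and $\psi'$ is bounded away from zero. The sum $\sum_t\psi(v_t)/\omega_t(v)$ is a divided difference of $\psi$, so it is bounded. Subtracting $\omega_1(v)$ times this sum, we obtain on $\mathcal R$
\begin{align*}
\sum_t\frac{\omega_1}{\omega_t}\E[Y_t|X=x]&=\sum_t\frac{\omega_1}{\omega_t}\{\psi(v_t+z_t'\Delta)-\psi(v_t)\}+O(\eta)\\
&=\psi(v_1+z_1'\Delta)-\psi(v_1+z_2'\Delta)+O(\eta^{1/2}\|\Delta\|)+O(\eta).
\end{align*}
The leading term is $(z_1-z_2)'\Delta$ times a positive factor that is bounded above and away from zero. Hence $\E\xi_\theta=W\Delta+O(\eta^{1/2}\|\Delta\|)+O(\eta)$, where $W$ is symmetric with eigenvalues bounded above and away from zero. This proves \eqref{eq:xi}.

\paragraph{Third step: conclusion.} Let $\bar\xi_\theta$ be the sample mean of $\xi_\theta$, and let $\widehat\theta$ minimize $\|\bar\xi_\theta\|$ over the grid $\mathcal C\cap r_n\mathbb Z^{K-1}$. Let $c$ be as in \eqref{eq:xi} and let $A$ be large. At the grid point nearest to $\theta(\beta_0)$, Chebyshev's inequality gives $\|\bar\xi_\theta\|<cAr_n/2$, except with probability $O(A^{-2})$.

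At a grid point with $\|\Delta\|\geq Ar_n$, we have $\|\E\xi_\theta\|\geq3c\|\Delta\|/4$. Since $\|\Delta\|$ is bounded, Bernstein's inequality yields, for some $c',c''>0$,
$$P\left(\|\bar\xi_\theta\|<cAr_n/2\right)\leq C\exp(-c'n\ell_n\|\Delta\|^2)\leq C\exp(-c''\|\Delta\|^2/r_n^2).$$
The sum of these bounds over all such grid points is at most $C\sum_{k\geq\lfloor A\rfloor}k^{K-1}e^{-c''k^2}$. It does not depend on $n$ and tends to $0$ as $A\to\infty$. Outside these events, $\|\widehat\theta-\theta(\beta_0)\|<Ar_n$, which proves the theorem.

\end{document}
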